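# Chasing Demand with Sticky Prices: Minimax Regret for Bursty Changes under a Price Variation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keskin and Zeevi showed that a seller whose unknown linear demand curve changes in bursts can hold its $T$-period regret to $O(\sqrt T\log T)$. Their policy jumps between two test prices about $\sqrt T$ times. We determine how much price movement is needed. Fix the demand variation budget and a sufficiently small minimum burst size, both known to the seller, and let the demand shocks be Gaussian. If the expected $q$-variation of the price path is at most $Q$, where $0\le q\le2$, the minimax regret has exact order
$$\sqrt T+T^{1/3}(T/Q)^{2/(3q+6)},$$
provided that $Q$ exceeds a constant (a constant times $\log\log T$ when $q=0$). In particular, bounded total price variation gives regret $T^{5/9}$, and bounded quadratic price variation gives $\sqrt T$ with no logarithm. We also find the exact order when bursts can react to past prices. For smooth changes, we show that bounded quadratic price variation raises the minimax regret from $T^{2/3}$ to $T^{3/4}$.

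*Key words:* dynamic pricing, change-point detection, price variation, minimax regret.

## 1. Introduction.

### 1.1. Background and overview.

A seller that holds its price fixed observes one point of its demand curve. If the curve rotates around that point, sales look the same as before although the best price has moved. The detection policy of Keskin and Zeevi [9] guards against this by returning to two test prices at regular intervals. Its regret is $O(\sqrt T\log T)$ when demand changes in bursts, whereas the optimal order under smooth changes is $T^{2/3}$.

In that model nature has a variation budget and the seller has none. Under bursty changes a clairvoyant moves its price a bounded number of times, while the detection policy makes order $\sqrt T$ large moves. We give the seller a budget of the same form as nature's and ask how far the movement can be reduced, and at what cost in revenue.

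### 1.2. Main contributions and qualitative insights.

**The tradeoff between movement and regret.** The table gives the exact orders of the minimax regret under a price budget $Q$ (Theorems 1, 2 and 4).

| Budget on | Bursts fixed in advance | Bursts that react to prices | Budget needed for regret $\sqrt T$ |
|---|---|---|---|
| number of price changes ($q=0$) | $T^{2/3}Q^{-1/3}$ | $T/Q$ | $T^{1/2}$ |
| total variation ($q=1$) | $T^{5/9}Q^{-2/9}$ | $(T/Q)^{2/3}$ | $T^{1/4}$ |
| quadratic variation ($q=2$) | $T^{1/2}$ | $T^{1/2}$ | $1$ |

The rates hold from a large constant $Q$ (a large multiple of $\log\log T$ in the first row) up to the order in the last column. Nature's budget and the minimum burst size are fixed and known. The lower bounds assume Gaussian shocks and a small enough burst size.

The guarantee in [9] can therefore be improved in two ways at once: the logarithm can be removed, and the quadratic price variation can be cut from order $\sqrt T$ to a constant. The number of price changes can hardly be improved, since regret $O(\sqrt T\log T)$ requires $\Omega(\sqrt T/\log^3T)$ of them.

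**An unpredictable price can replace an experiment.** A burst is hidden only if the old and new curves cross near the posted price. A small random offset makes this unlikely, even if the price is then held for a long time. As a result, a bounded expected number of price changes gives regret $O(T^{2/3+\gamma})$ for any $\gamma>0$. Order $\log\log T$ changes are necessary and sufficient for regret $O(T^{2/3})$ (Theorems 2 and 3).

**Smooth changes force excess volatility.** Under smooth changes, nature can mask small price experiments with fluctuations of the intercept. Regret $O(T^{2/3})$ then requires quadratic price variation of order $T^{1/6}$, although the clairvoyant's is bounded (Theorem 5).

**Organization of the paper.** Section 2 states the model. Sections 3, 4 and 5 treat fixed bursts, reactive bursts and smooth changes. Section 6 concludes, and the appendices contain the proofs.

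### 1.3. Related literature.

Besbes and Zeevi [2] proved a $\sqrt T$ lower bound for one change between known curves that cross at the pre-change optimal price. Such uninformative prices also drive the static lower bound of Broder and Rusmevichientong [3]. Theorem 1 builds on this idea, but nature must now guess the crossing point. Zhao et al. [12] and Jiang and Zhao [8] extend the $\sqrt T$ guarantee to contextual models, and [8] needs no minimum burst size and adapts to the number of changes. Those settings are more general than ours, but the bounds carry logarithmic factors and leave price movement unrestricted.

Cheung et al. [5] study limited price changes under static demand. Doubly logarithmic numbers of switches or batches appear in Cesa-Bianchi et al. [4] and Perchet et al. [10], and the recursion behind Theorem 3 resembles their batch schedules. Willems [11] argues in an economic model that experimentation makes prices more volatile than costs.

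Several of our tools have precedents. Small perturbations of the myopic price are used by den Boer and Zwart [7]. Sampling more heavily as evidence of a change grows is central to Banerjee and Veeravalli [1]. Randomly shifted grids, and selecting the tightest cluster of estimates, are standard devices. The prior in Theorem 5 is inspired by the multiscale random walk of Dekel et al. [6].

## 2. Problem formulation.

**Basic model elements.** We use the model of [9]. In period $t=1,\dots,T$ the seller charges $p_t\in[\ell,u]$, with $\ell>0$, and observes
$$D_t=\alpha_t+\beta_tp_t+\epsilon_t .$$
The shocks are i.i.d. with mean zero and a moment generating function that is finite near zero. The parameter $\theta_t=(\alpha_t,\beta_t)$ lies in a compact rectangle $\Theta\subset(0,\infty)\times(-\infty,0)$ with nonempty interior. The optimal price $\varphi(\theta)=-\alpha/(2\beta)$ lies in $(\ell,u)$ for every $\theta\in\Theta$.

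A policy $\pi$ chooses prices from past observations and an independent random seed. Its regret is its expected normalized revenue loss,
$$\Delta^\pi_{\boldsymbol\theta}(T)=\mathbb E^\pi_{\boldsymbol\theta}\sum_{t=1}^T\Big(1-\frac{p_t}{\varphi(\theta_t)}\Big)^2=\mathbb E^\pi_{\boldsymbol\theta}\sum_{t=1}^T\frac{(\alpha_t+2\beta_tp_t)^2}{\alpha_t^2}.\tag{2.1}$$

**Two variation budgets.** For a path $y=(y_1,\dots,y_T)$ and $q\in[0,2]$, let
$$W_q(y)=\sup_{t_0<\dots<t_k}\ \sum_{i=1}^k\|y_{t_i}-y_{t_{i-1}}\|^q,\qquad 0^0:=0 .$$
Thus $W_0$ counts changes, $W_1$ is total variation, and $W_2$ is the metric of [9].

The *smooth* class is $\mathcal V(T,B)=\{\boldsymbol\theta\in\Theta^T:W_2(\boldsymbol\theta)\le B\}$. The *bursty* class $\mathcal V(T,B,\delta)$ consists of those members whose distinct values are at least $\delta$ apart. A bursty sequence has at most $K=\lfloor B/\delta^2\rfloor$ change-points.

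Our main object is
$$\mathcal R_q(T,Q)=\inf_\pi\ \sup_{\boldsymbol\theta\in\mathcal V(T,B,\delta)}\Delta^\pi_{\boldsymbol\theta}(T),$$
where the infimum is over policies with $\mathbb E^\pi_{\boldsymbol\theta}W_q(p)\le Q$ throughout the class. We define $\mathcal R^{\rm sm}_q$ in the same way for $\mathcal V(T,B)$, and $\mathcal R^{\rm re}_q$ for *reactive* environments. A reactive environment chooses $\theta_t$ as a function of $p_1,\dots,p_{t-1}$, subject to every realized sequence lying in $\mathcal V(T,B,\delta)$.

**Conventions.** Positive constants $c,C,C_0,\dots$ depend only on $\Theta,\ell,u,B,\delta,q$ and the law of the shocks. All results are for $T$ larger than such a constant, and $\asymp$ means equality up to such constants. We write $\mathbb E[X;G]$ for $\mathbb E[X\mathbb I_G]$ and set
$$\Lambda=\sqrt T\vee(T/Q)^{2/(q+2)},\qquad \underline Q=\begin{cases}1&\text{if }q>0,\\ \log\log T&\text{if }q=0.\end{cases}$$
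The lower bounds for bursts use the following condition. The upper bounds do not.

**Condition (G).** The shocks are $\mathcal N(0,\sigma^2)$ with $\sigma>0$. With $\bar\delta=\delta\sqrt{1+u^2}$, we have $\bar\delta^2\le B$, and $\Theta$ contains the ball of radius $2\bar\delta$ around some $\theta^0$.

The second sentence of (G) holds for all small enough $\delta$.

## 3. Analysis of bursty changes under a price budget.

### 3.1. A lower bound on regret.

The first result restricts the policy only in one static environment, which the seller may know.

**Theorem 1. (lower bound on regret)** *Assume (G). There are constants $c,c_0$ with the following property. Let $Q\ge1$ and $1\le R\le c_0T$. Suppose that under the constant sequence $\theta^0$, policy $\pi$ has regret at most $R$ and $\mathbb EW_q(p)\le Q$. Then some $\boldsymbol\theta\in\mathcal V(T,B,\delta)$ with a single change-point satisfies*
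$$\Delta^\pi_{\boldsymbol\theta}(T)\ge c\sqrt{TH/R},\qquad H=(T/R)\vee(T/Q)^{2/(q+2)}.\tag{3.1}$$
*Consequently, $\mathcal R_q(T,Q)\ge c\,(T\Lambda)^{1/3}$ for all $Q\ge1$.*

**Discussion and key insights.** Take $L$ of order $(T/Q)^{2/(q+2)}$. In most blocks of $L$ periods, the budget confines the price to a band of width $L^{-1/2}$. A rotation around a point of that band cannot be reliably detected within the block. Low static regret places the band within $h\asymp\sqrt{R/T}$ of the optimal price. Nature therefore guesses the band with probability of order $L^{-1/2}/h$, and a correct guess costs the seller order $L$. Balancing $\sqrt L/h$ against $Th^2$ gives $(TL)^{1/3}$.

### 3.2. A policy based on a random price ladder.

The policy has one tuning parameter, a power of two $L\in[\sqrt T,2T]$. Put $h=(\sqrt L/T)^{1/3}$, so that
$$h^{-2}\le Th^2=\sqrt L/h=(TL)^{1/3}\le L.\tag{3.2}$$
Draw $U$ uniformly from $[0,h]$, once, and call $U+h\mathbb Z$ the *ladder*. Time alternates between *learning phases* and *stretches* of monitoring periods. A learning phase starts in period 1.

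**Learning phases.** A phase has $(K+1)^2$ rounds. Each round charges $\ell$ for $\lceil h^{-2}\rceil$ periods and then $u$ for as many. It estimates $\theta$ by the line through the two mean demands.

Choose $K+1$ rounds whose estimates have the smallest diameter, and let $\hat\theta$ be the earliest of these estimates. Project $\hat\theta$ onto $\Theta$, apply $\varphi$, and round to the nearest ladder point. The result is the *base price* $b$ of the following stretch.

**Price experiments.** Let $a_0=0$ and $a_{k+1}=\lfloor4a_k/3\rfloor+1$, and define
$$r_k=2^{a_k},\qquad n_k=L/r_k,\qquad g_k=\Gamma r_k^{2/3}/\sqrt L,\qquad k=0,\dots,J.$$
Here $J$ is the first index with $r_J\ge\sqrt L$, and $\Gamma$ is a constant fixed in Appendix B.

A *$k$-cell* is a set of periods $\{(i-1)n_k+1,\dots,in_k\}$. For a cell $I$, let $\psi_I$ equal $1$ on its first half, $-1$ on its second half, and $0$ elsewhere. In a monitoring period the price is
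$$p_t=b+w_t,\qquad w_t=\sum_{k=0}^Jg_k\sum_{\text{active $k$-cells }I}\psi_I(t).\tag{3.3}$$

**Detection.** An active cell that contains no learning period is tested when it ends. Let $\tilde\theta_I$ be the line through the two points (mean price, mean demand) of its halves. The cell *fails* if $\|\tilde\theta_I-\hat\theta\|>\delta/2$. When a $J$-cell fails, a new learning phase starts in the next period.

Set $M=3K+4$, $\eta=\delta/(5u+10)$ and $\lambda=4\max_\Theta|\beta|+2\eta$. A $k$-cell is *active* if its first period is a monitoring period and at least one of the following holds:

- (a) $k=0$.
- (b) A $(k-1)$-cell failed in the preceding period.
- (c) One of the (at most) $M$ preceding $k$-cells contains a learning period.
- (d) Two of those cells have mean demands more than $\lambda g_k$ apart.

The price thus always carries one slow, small oscillation. A shift in sales triggers a faster and larger one, and each failed test triggers the next level.

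### 3.3. Performance of the policy.

Let $N_k$ be the number of active $k$-cells.

**Lemma 1. (number of experiments)** *Fix $U$ and a bursty environment, possibly reactive. There is an event $G$ with $\mathbb P(G^c)\le CT^{-4}$ on which at most $K+1$ learning phases occur. On $G$, each completed phase returns an estimate within $\delta/4$ of a value $\theta^\circ$ that the parameter took during that phase. Moreover,*
$$\mathbb E[N_k;G]\le C\big(1+(T/L)\,r_k^{-2}\big).\tag{3.4}$$

On $G$, call a monitoring period *wrong* if $\theta_t$ differs from the $\theta^\circ$ of the latest phase. Let $Z$ be the number of wrong periods.

**Lemma 2. (detection delay)** *In the setting of Lemma 1, $\mathbb E[Z;G]\le CL$. If the sequence is fixed in advance and $U$ is uniform, then $\mathbb E[Z;G]\le C\sqrt L/h$.*

**Theorem 2. (rate optimality)** *There are constants $C_0,C$ such that for $Q\ge C_0\underline Q$ the policy, with a suitable $L$, satisfies*
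$$\mathbb E^\pi_{\boldsymbol\theta}W_q(p)\le Q\qquad\text{and}\qquad\Delta^\pi_{\boldsymbol\theta}(T)\le C\,(T\Lambda)^{1/3}$$
*for all $\boldsymbol\theta\in\mathcal V(T,B,\delta)$. For $q>0$, the budget can be enforced on every sample path with the same order of regret. Under (G), therefore, $\mathcal R_q(T,Q)\asymp(T\Lambda)^{1/3}$.*

**Remark 1.** The policies in [9] are deterministic. With Gaussian shocks ours can be made so by taking $U=D_1$ and starting in period 2. The proof uses only that $U$ is independent of later shocks and that $U \bmod h$ has density at most $C/h$.

### 3.4. Very few price changes.

The threshold $\log\log T$ in Theorem 2 cannot be removed.

**Theorem 3. (few price changes)**

*(i) Under (G), $\mathcal R_0(T,Q)\ge c\,Q^{-1}\,T^{2/3+9^{-Q-1}}$ for all $Q\ge1$.*

*(ii) For each $\gamma\in(0,1/3)$ there is a constant $C_\gamma$ with $\mathcal R_0(T,C_\gamma)\le C_\gamma T^{2/3+\gamma}$.*

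By (i), regret $O(T^{2/3})$ forces $9^{-Q-1}\log T\le\log(CQ)$, and hence $Q\ge c\log\log T$. The cause is uncertainty about the initial curve. After $s$ periods its level is known only to within order $s^{-1/2}$, so early bursts are easier to hide.

## 4. Bursts that react to prices.

A competitor that sees the posted price has no need to guess it. This removes the benefit of the random ladder.

**Theorem 4. (reactive bursts)** *For $Q\ge C_0\underline Q$, the deterministic policy of Section 3.2 with $U=0$ and a suitable $L$ meets the budget and has regret at most $C\Lambda$ in every reactive environment. For $q>0$, the budget can be enforced on every sample path. Under (G), $\mathcal R^{\rm re}_q(T,Q)\asymp\Lambda$.*

Take $q=2$ and $Q=C_0$. Under the shock assumptions of [9], with $B$ and $\delta$ known, we obtain a deterministic policy with regret $O(\sqrt T)$ and bounded quadratic price variation.

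## 5. Smoothly changing demand environments.

**Theorem 5. (excess price volatility)** *Let the shocks be Gaussian and fix $B>0$. There is a constant $C_0$ such that*
$$\mathcal R_2^{\rm sm}(T,Q)\asymp T^{3/4}Q^{-1/2}\qquad\text{for }C_0\le Q\le T^{1/6}.$$

Quadratic price variation of order $T^{1/6}$ is thus necessary and sufficient for regret $O(T^{2/3})$. The policy in Section 3.4 of [9] uses at least order $T^{1/3}$. At $Q=T^{1/6}$, our policy uses pulses of height $T^{-1/12}$ and length $T^{1/2}$, one at a random time in each block of $T^{2/3}$ periods, all up to constants.

## 6. Concluding remarks.

**Menu costs.** Suppose that (G) holds and each price change costs $\kappa\in[1,\sqrt T]$. Balancing $\kappa Q$ against Theorems 1 and 2 shows that the minimax sum of regret and menu costs has order $\kappa^{1/4}\sqrt T$. By Theorem 4, the order is $\sqrt{\kappa T}$ for reactive bursts.

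**Limitations.** Our rates are sharp in $T$ and $Q$. We have not determined their dependence on $B$ and $\delta$, and the constants in the policy are not tuned for practice. Unlike the detection policy of [9], ours uses $B$ as well as $\delta$. For $q=0$ and $Q<C_0\log\log T$, we give bounds but not the exact order.

## Appendix A: Proofs of the lower bounds for bursts.

Let $p^0=\varphi(\theta^0)$, and define
$$\theta^\xi=\theta^0+(\xi,0),\qquad\theta^{\xi,x}=\theta^\xi+\delta(-x,1).$$
At price $p$, the mean demands under these two parameters differ by $\delta(p-x)$. Under $\theta^{\xi,x}$,
$$\alpha+2\beta p=\xi+2\beta^0(p-p^0)+\delta(2p-x).$$
By (G), (2.1) and continuity, there is a constant $h_0$ for which the following holds.

**(A.1)** If $|\xi|$, $|x-p^0|$ and $|p-p^0|$ are at most $h_0$, then a single change from $\theta^\xi$ to $\theta^{\xi,x}$ is admissible, and price $p$ loses at least $c$ per period under $\theta^{\xi,x}$.

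**Proof of Theorem 1.** Let $\mathbb P_0$ be the law under the constant sequence $\theta^0$. Put
$$L=\lfloor H/8\rfloor,\qquad g=L^{-1/2},\qquad h^2=8u^2R/T .$$
Since $H\ge T/R\ge1/c_0$, a small $c_0$ makes $L$ as large a constant as needed. It also gives $g\le Ch$ and $h+g\le h_0/2$.

Form $m=\lfloor T/L\rfloor\ge T/(2L)$ consecutive blocks of length $L$. Let
$$\mathcal X=\{p^0+jg:\ j\in\mathbb Z,\ |jg|\le h+g\},\qquad|\mathcal X|\le Ch/g .$$

*Step 1: in a typical block, prices stay near one point of $\mathcal X$.* By (2.1), $\mathbb E_0\sum_t(p_t-p^0)^2\le u^2R$. For a uniformly chosen block $I$, Markov's inequality gives
$$\sum_{t\in I}(p_t-p^0)^2\le Lh^2\tag{A.2}$$
with probability at least $3/4$.

If $H=T/R$, set $x_I=p^0$. In this case $Lh^2\le u^2$.

Otherwise, let $x_I$ be the point of $\mathcal X$ nearest to the first price of $I$. At most $W_q(p)/g^q$ blocks contain a price more than $g$ from their first price. The expected fraction of such blocks is at most $2QL^{1+q/2}/T\le1/4$. In any other block satisfying (A.2), the first price is within $h+g$ of $p^0$, so all prices are within $2g$ of $x_I$.

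Let $A=4+u^2$. In both cases $x_I$ is determined by the first price of $I$, and
$$\sum_{t\in I}(p_t-x_I)^2\le A\tag{A.3}$$
holds with probability at least $1/2$, on average over blocks.

*Step 2: change of measure.* Let $I'$ be $I$ without its first period, and put
$$S_I=\sum_{t\in I'}(p_t-x_I)(D_t-\alpha^0-\beta^0p_t).$$
Drop the terms of this sum from the first period in which the running sum in (A.3) exceeds $A$. Under $\mathbb P_0$, what remains is a martingale sum with variance at most $\sigma^2A$, and it equals $S_I$ on (A.3).

Let $E_I$ be the event that (A.3) holds and $|S_I|\le2\sigma\sqrt A$. By Chebyshev's inequality, $\mathbb P_0(E_I)\ge1/4$ for some block $I$. Fix that block.

For $x\in\mathcal X$, let $\mathbb P_x$ be the law when the parameter changes from $\theta^0$ to $\theta^{0,x}$ at the start of $I'$. On $E_I\cap\{x_I=x\}$, the likelihood ratio of the history through $I$ is
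$$\frac{d\mathbb P_x}{d\mathbb P_0}=\exp\Big\{\frac{\delta S_I}{\sigma^2}-\frac{\delta^2}{2\sigma^2}\sum_{t\in I'}(p_t-x)^2\Big\}\ge c .$$
Hence
$$\sum_{x\in\mathcal X}\mathbb P_x\big(E_I\cap\{x_I=x\}\big)\ge c.\tag{A.4}$$

*Step 3: the loss.* On (A.3), at most $4A/h_0^2$ prices in $I$ are more than $h_0/2$ from $x_I$. By (A.1), the loss under $\mathbb P_x$ on $E_I\cap\{x_I=x\}$ is at least $cL$. The largest term of (A.4) therefore gives regret at least
$$cLg/h\ge c\sqrt{TH/R},$$
which proves (3.1).

For the last assertion, let $R$ be the larger of $1$ and the worst-case regret. If $R>c_0T$, there is nothing to prove. Otherwise (3.1) gives $R^3\ge cTH$. Thus $R\ge c\sqrt T$ and $R^3\ge cT(T/Q)^{2/(q+2)}$. For large $T$ we then have $R>1$, so $R$ is the worst-case regret. ∎

**Proof of the lower bound in Theorem 4.** Define $R$ in the same way, and again assume $R\le c_0T$. Let nature observe the first price of $I$ and then switch to $\theta^{0,x_I}$. The probability of $E_I$ is now the whole sum in (A.4). So $R\ge cL\ge cH$, which implies $R\ge c\Lambda$. ∎

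**Proof of Theorem 3(i).** Let $R$ be the worst-case regret. By Theorem 1, $R\ge1$. Let $a$ be a small constant. In this proof $\mathbb P_0$ denotes the joint law of $\xi$ and the history when $\xi$ is uniform on $[-a,a]$ and the parameter is constantly $\theta^\xi$.

We claim that for a large constant $C_1$, if $s\ge1$, $n=\lceil C_1Rs^{1/3}\rceil$ and $s+n\le T$, then
$$\mathbb P_0(p_{s+1}=\dots=p_{s+n})<1/2.\tag{A.5}$$

Suppose not. Put $h=2u\sqrt{R/n}$ and $g=a/((1+\delta)\sqrt s)$. Both are at most $a$ when $C_1$ is large. Let $E$ be the event that these $n$ prices equal a common value $p$, that $|p-\varphi(\theta^\xi)|\le h$, and that $|\sum_{t\le s}\epsilon_t|\le3\sigma\sqrt s$. The Markov and Chebyshev inequalities give
$$\mathbb P_0(E)\ge\tfrac12-\tfrac14-\tfrac19>\tfrac18 .$$

Let $f_\xi$ be the likelihood of the history through period $s+n$ under $\theta^\xi$. Let $f_{\xi,x}$ be the likelihood when the parameter changes from $\theta^\xi$ to $\theta^{\xi,x}$ in period $s+1$.

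Take $\xi$ and a history for which $E$ holds. For $|x-p|\le g$, set $\xi'=\xi-\delta(p-x)$. The parameters $\theta^{\xi',x}$ and $\theta^\xi$ have the same mean demand at $p$, so only the first $s$ periods enter the likelihood ratio. Since $|\xi'-\xi|\le a/\sqrt s$,
$$\frac{f_{\xi',x}}{f_\xi}=\exp\Big\{\frac{\xi'-\xi}{\sigma^2}\sum_{t\le s}\epsilon_t-\frac{s(\xi'-\xi)^2}{2\sigma^2}\Big\}\ge c .$$

For a fixed history, the map $(\xi,x)\mapsto(\xi',x)$ is injective and preserves area. Its image lies in
$$\mathcal S=\big\{(\xi',x):\ |\xi'|\le2a,\ \ |x-\varphi(\theta^{\xi'})|\le h+g+\delta g/(2|\beta^0|)\big\},$$
whose area is at most $C(g+h)$. Thus, for each history,
$$\iint_{\mathcal S}f_{\xi',x}\,d\xi'\,dx\ \ge\ cg\int_{-a}^a\mathbb I_E\,f_\xi\,d\xi .$$

For small $a$, all points of $\mathcal S$ satisfy the conditions of (A.1), and $E$ implies $|p-p^0|\le h_0$. Integrate the last display over the histories whose last $n$ prices are equal and within $h_0$ of $p^0$. Some point of $\mathcal S$ gives these histories probability at least $cg/(g+h)$. Hence
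$$R\ge\frac{cng}{g+h}\ge c\min\Big\{n,\frac{n^{3/2}}{\sqrt{Rs}}\Big\}\ge cC_1R,$$
where $c$ does not depend on $C_1$. This is false for large $C_1$, which proves (A.5).

Now let $s_0=1$, $s_{j+1}=s_j+\lceil C_1Rs_j^{1/3}\rceil$ and $m=\lfloor2Q\rfloor+1$. If $s_m\le T$, then (A.5) gives $\mathbb E_0W_0(p)>m/2>Q$, which violates the budget. So $s_m>T$.

Summing the increments gives $s_{j+1}\le3mC_1R\,s_j^{1/3}$ for $j<m$. Therefore
$$T<s_m\le(3mC_1R)^{\frac32(1-3^{-m})}.$$
The result follows because $m\le2Q+1$ and $\frac{2}{3(1-3^{-m})}\ge\frac23+9^{-Q-1}$. ∎

## Appendix B: Proofs of the upper bounds for bursts.

The definitions give
$$2r_k\le r_{k+1}\le2r_k^{4/3},\qquad r_J\le2L^{2/3},\qquad J\le C\log\log T,\qquad\sum_{j<k}g_j\le2g_k.\tag{B.1}$$
Both $h$ and $g_J\le2\Gamma L^{-1/18}$ tend to zero. So for large $T$ all prices are feasible, and all cells have even length. By (3.2), a learning phase has length $\bar n\le C(TL)^{1/3}\le CL$. We extend the shock sequence beyond $T$, but stretches end at $T$ at the latest.

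By the Marcinkiewicz–Zygmund and Markov inequalities, the mean $\bar\epsilon$ of $n$ shocks satisfies
$$\mathbb P\big(|\bar\epsilon|>z/\sqrt n\big)\le Cz^{-120}.\tag{B.2}$$
Call a $k$-cell *noisy* if the mean shock on one of its halves exceeds $\eta g_k$ in absolute value. Since $g_k\sqrt{n_k}=\Gamma r_k^{1/6}$, we can fix $\Gamma$ so that this has probability at most $r_k^{-20}/8$.

Call a cell *good* if neither it nor any cell inside it is noisy, and *bad* otherwise. Then
$$\mathbb P(\text{a given $k$-cell is bad})\le\sum_{j\ge k}\frac{r_j}{r_k}\cdot\frac{r_j^{-20}}8\le\frac{r_k^{-20}}4.\tag{B.3}$$
These events depend only on the shocks, and they are independent across $k$-cells.

Consider a good $k$-cell inside a stretch with base price $b$, on which the parameter is a constant $\theta$. In (3.3), finer oscillations average to zero on each half of the cell, and coarser ones are constant on the cell. This gives two facts.

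**(F1)** The cell's mean demand is within $\lambda g_k/2$ of $\alpha+\beta b$. Indeed, its mean price is within $2g_k$ of $b$, and its mean shock is at most $\eta g_k$ in absolute value.

**(F2)** If the cell is active, then $\|\tilde\theta_I-\theta\|\le\delta/5$. Indeed, the mean prices of its halves differ by $2g_k$. The slope error is then at most $\eta$, and the intercept error is at most $\eta(u+1)$.

**Proof of Lemma 1.**

*Learning.* In each round of a phase, fit a line to the two mean shocks. Let $\mathcal E$ be the largest norm of the resulting parameter vectors. Given the history before the phase, $\mathbb E\,\mathcal E^2\le Ch^2$, and (B.2) gives $\mathbb P(\mathcal E>\delta/12)\le Ch^{120}\le CT^{-20}$.

The parameter is constant in at least $K(K+1)+1$ rounds, and it takes at most $K+1$ values. So $K+1$ of these rounds share a value, and the selected estimates have diameter at most $2\mathcal E$. At least one selected round has a constant parameter $\theta^\circ$. Therefore
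$$\|\hat\theta-\theta^\circ\|\le3\mathcal E.\tag{B.4}$$

Let $G$ be the event that every phase starting by period $T$ has $\mathcal E\le\delta/12$, and every $J$-cell starting by period $T$ is good. Since $r_J^{-20}\le T^{-5}$, we have $\mathbb P(G^c)\le CT^{-4}$. From now on we work on $G$.

*Tests.* By (F2), (B.4) and $\delta$-separation, a good tested cell with constant parameter $\theta$ fails exactly when $\theta\ne\theta^\circ$. So a phase and its stretch can be followed by another phase only if the parameter changes during them. Hence there are at most $K+1$ phases. We also obtain the following fact.

**(F3)** No stretch contains consecutive good $k$-cells $I,I^+$ such that $I$ is active and the parameter on $I\cup I^+$ is constant and different from $\theta^\circ$.

Otherwise $I$ fails. By rule (b), the next $(k+1)$-cell is active and fails, then the next $(k+2)$-cell, and so on down to level $J$. These cells have total length $\sum_{j>k}n_j<n_k$. So a learning phase starts inside $I^+$, a contradiction.

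*Counting.* Let $X_k$ be the number of bad $k$-cells starting by period $T$. By (B.3), $\mathbb EX_k\le(T/L)r_k^{-19}$. Clearly $N_0\le1+T/L$. For $k\ge1$ we bound each rule in turn.

- Rule (c) activates at most $M$ cells per phase.
- If (d) applies and (c) does not, then by (F1) the $M$ preceding cells contain a change-point or a bad cell. This happens at most $M(K+X_k)$ times.
- Rule (b) requires a failed $(k-1)$-cell $I$. By (F3), either $I\cup I^+$ contains a change-point or a bad $(k-1)$-cell, or $I$ is the last complete $(k-1)$-cell of its stretch. This happens at most $2K+2X_{k-1}+K+1$ times.

Hence
$$N_k\le C(1+X_{k-1}+X_k).\tag{B.5}$$
Since $r_{k-1}^{-3}\le4r_k^{-2}$ by (B.1), this gives (3.4). ∎

**Proof of Lemma 2.**

*The general bound.* No period before the first change-point is wrong. For a change-point $\tau$, group the $0$-cells starting after $\tau+\bar n$ into consecutive disjoint pairs. Let $Y_\tau$ be the index of the first pair whose cells are both good. By (B.3), given the history before $\tau$, this index is geometric with success probability at least $1/2$.

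Suppose that a period after this pair, and before the next change-point, is wrong. Its learning phase must have started before $\tau$, because otherwise $\theta^\circ=\theta_\tau$. Its stretch therefore contains the pair. The first cell of the pair is active by rule (a), which contradicts (F3). So on $G$,
$$Z\le CLY,\qquad\text{where }Y=\sum_\tau Y_\tau\text{ and }\mathbb EY^2\le C.\tag{B.6}$$

*Fixed sequences.* Call level $k\ge1$ *sharp* if
$$|\alpha-\alpha'+(\beta-\beta')b|>2\lambda g_k$$
for all distinct values $\theta,\theta'$ of the sequence and all ladder points $b\in[\ell,u]$.

For large $T$ we have $2\lambda g_k\le\delta/2$. Since $\|\theta-\theta'\|\ge\delta$, a violation forces $|\beta-\beta'|\ge\delta/(2+2u)$. A ladder point must then lie within $Cg_k$ of the crossing price of the two lines. There are at most $(K+1)^2$ crossing prices, all fixed in advance, so
$$\mathbb P(\text{level $k$ is not sharp})\le Cg_k/h.\tag{B.7}$$

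Let $G_k$ be the event that all $k$-cells within distance $\bar n+ML$ of a change-point are good. There are at most $Cr_k$ such cells, so $\mathbb P(G_k^c)\le Cr_k^{-19}$.

*Claim.* On $G\cap G_k$, if level $k$ is sharp, no stretch contains three consecutive $k$-cells on which the parameter is constant and different from $\theta^\circ$.

Suppose that $I^-,I,I^+$ is the first such triple in a stretch. We first locate a nearby change-point. If the cell before $I^-$ lies in the stretch, minimality gives a change-point at most $n_k$ periods before $I^-$ starts. If it does not, the latest phase ended within $n_k$ periods of that start. The parameter equaled $\theta^\circ$ at some point of the phase, so there is a change-point at most $\bar n+n_k$ periods before $I^-$ starts. In either case $I$, $I^+$ and the $M$ cells preceding $I$ are good.

If one of those $M$ cells contains a learning period, $I$ is active by rule (c). Otherwise they all lie in the stretch. The $3(K+1)$ cells before $I^-$ form $K+1$ disjoint triples, so the parameter is constant on one of them. By minimality, its value there is $\theta^\circ$. By sharpness and (F1), a cell of that triple and $I^-$ have mean demands more than $\lambda g_k$ apart, so $I$ is active by rule (d). Both cases contradict (F3), which proves the claim.

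The change-points cut the stretches into at most $2K+1$ intervals. Under the conditions of the claim, each wrong interval is shorter than $4n_k$, so $Z\le Cn_k$.

Let $k^*$ be the largest sharp level, or $0$ if there is none. It depends only on $U$, whereas $Y$ and the events $G_k$ depend only on the shocks. By (B.6) and the Cauchy–Schwarz inequality,
$$\mathbb E[Z\,\mathbb I_G\mid U]\le Cn_{k^*}+CL\,r_{k^*}^{-19/2}\le Cn_{k^*}.$$
If $k^*=k<J$, then level $k+1$ is not sharp. So (B.7) and (B.1) give
$$\mathbb E\,n_{k^*}\le n_J+\frac Ch\sum_{k<J}n_kg_{k+1}\le\sqrt L+\frac{C\sqrt L}h\sum_kr_k^{-1/9}\le\frac{C\sqrt L}h.\tag{B.8}$$
This proves the second bound. ∎

**Proof of Theorem 2 and of the upper bound in Theorem 4.** The event $G^c$ contributes $O(1)$ to both the regret and the expected variation. We work on $G$.

*Regret.* Learning costs at most $C\bar n$, and wrong periods cost at most $CZ$. In every other period, (B.4) gives
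$$|p_t-\varphi(\theta_t)|\le h+C\mathcal E+|w_t|,$$
where $\mathcal E$ belongs to one of the first $K+1$ phases. The functions $\psi_I$ are orthogonal, so (3.4) gives
$$\mathbb E\Big[\sum_tw_t^2;G\Big]\le\sum_kn_kg_k^2\,\mathbb E[N_k;G]\le C\big(r_J^{1/3}+T/L\big)\le C\sqrt T .$$
The regret is therefore at most $C(TL)^{1/3}+C\,\mathbb E[Z;G]$. By Lemma 2 and (3.2), this is $O((TL)^{1/3})$ for fixed sequences and $O(L)$ for reactive environments.

*Price variation.* Write the price path as the sum of a base path, which includes the learning prices, and one path for each level. The base path changes at most $C$ times. The level-$k$ path takes values in $\{0,\pm g_k\}$ and changes at most $3N_k+2(K+1)$ times. By (3.4), its expected $q$-variation on $G$ is at most
$$Cg_k^q+CTL^{-1-q/2}\,r_k^{-2/3}.$$
For $q\le1$, $W_q$ is subadditive over sums of paths. For $q>1$, $(\mathbb E[W_q;G])^{1/q}$ is subadditive by Minkowski's inequality. Summing the geometric series, and using $J\le C\log\log T$ when $q=0$, we get
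$$\mathbb EW_q(p)\le C_2\big(\underline Q+TL^{-1-q/2}\big).\tag{B.9}$$

Take $C_0=2C_2$. Let $L$ be the smallest power of two with $L\ge\sqrt T$ and $C_2TL^{-1-q/2}\le Q/2$. Then the budget is met, $L\le C\Lambda$, and $L\le2T^{2/(q+2)}\le2T$.

*Pathwise budget.* Let $q>0$ and $\nu=q/(q+2)$, so that $T/L\ge T^\nu/2$. Put $x_k=1/\nu+8(T/L)r_k^{-3}$. Since $X_k$ is binomial, Chernoff's bound gives
$$\mathbb P(X_k\ge x_k)\le(3\,\mathbb EX_k/x_k)^{x_k}\le(r_k^{-16}/2)^{x_k}\le T^{-2}.$$
The last step uses $x_k\ge T^{\nu/2}$ if $r_k\le T^{\nu/6}$, and $x_k\ge1/\nu$ otherwise.

By (B.5), with probability $1-O(1/T)$ we have $N_k\le C(1+(T/L)r_k^{-2})$ for every $k$. If $C_2$ is chosen large enough, $W_q(p)$ itself then satisfies the bound in (B.9). Modify the policy to freeze its price if the next price would exceed the budget. This adds $O(1)$ to the regret. ∎

**Proof of Theorem 3(ii).** Take $L\in[T,2T]$. Replace $a_1$ by $\lceil\gamma\log_2L\rceil$ and keep the recursion for later levels. Now $J\le C_\gamma$, and still $r_J\le2L^{2/3}$.

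The only part of (B.1) that is lost is $r_1\le2r_0^{4/3}$, which was used in (3.4) and (B.8). Since $T/L\le1$, (3.4) follows directly from (B.5). In (B.8), the term $k=0$ becomes $Cr_1^{2/3}\sqrt L/h\le CT^{2/3+\gamma}$. The preceding proof then gives regret $O(T^{2/3+\gamma})$ and $\mathbb EW_0(p)\le C(J+1)$. ∎

## Appendix C: Proof of Theorem 5.

Let $1\le Q\le T^{1/6}$, $s=\lceil\sqrt T\rceil$ and $\omega^2=T^{-1/4}Q^{-1/2}$. Choose a block length $n=2^ds$ in $(T\omega^2/2,\,T\omega^2]$. Put $m=\lfloor T/n\rfloor$ and $g^2=8Q/m$. Then
$$m\asymp\omega^{-2},\qquad sg^2\omega^2\asymp1,\qquad g^2\le CT^{-1/6},\qquad\omega^{-4}\le T\omega^2.\tag{C.1}$$
We show that the minimax regret has order $T\omega^2$. We use the fact that a step path with successive values $y_i$ has $W_2\le4\sum_i\|y_i\|^2$.

**Lower bound.**

*The prior.* Let $\theta^0$ be the center of $\Theta$. For $j=0,\dots,d$, cut each of the $m$ blocks into intervals of length $2^js$, and let $I_j(t)$ be the one containing $t$. Independently in each block, set
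$$\theta_t=\theta^0+\rho\Big(\omega\zeta_\alpha+s^{-1/2}\sum_{j<d}2^{j/4}\zeta_{I_j(t)},\ \ \omega\zeta_\beta\Big),$$
where the $\zeta$'s are independent standard normal variables. Set $\theta_t=\theta^0$ after the last block.

By Minkowski's inequality, both $\mathbb EW_2(\boldsymbol\theta)$ and $\mathbb E\max_t\|\theta_t-\theta^0\|^2$ are at most
$$C\rho^2\Big(\omega\sqrt m+\frac{\sqrt T}s\sum_j2^{-j/4}\Big)^2\le C\rho^2 .$$
Fix a small constant $\rho$ such that $F=\{\boldsymbol\theta\in\mathcal V(T,B)\}$ has probability at least $19/20$. Run the policy on $\boldsymbol\theta$ whether or not $F$ holds.

Call a block *calm* if its prices have quadratic variation at most $g^2$. Since $\mathbb E[W_2(p);F]\le Q$, the average over blocks of $\mathbb P(\text{calm})$ is at least $1-\frac18-\frac1{20}>\frac45$.

*A shift that preserves the observations.* Fix a block, and condition on the seed and all earlier blocks. Let $z_j(t)$ be the first price in $I_j(t)$. Reveal each normal variable in the first period in which it matters, after that period's price has been set. For a small constant $\gamma$, make the following shifts:

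- $\zeta_\beta$ by $\gamma/\rho$;
- $\zeta_\alpha$ by $-\gamma z_d/\rho$;
- $\zeta_{I_j(t)}$ by $-\gamma\omega\sqrt s\,2^{-j/4}\big(z_j(t)-z_{j+1}(t)\big)/\rho$;
- $\epsilon_t/\sigma$ by $-\gamma\omega\big(p_t-z_0(t)\big)/\sigma$.

Each shift is computed from the original run and depends only on previously revealed variables. The shifts telescope, adding $\gamma\omega(-z_0(t),1)$ to $\theta_t$. By induction on $t$, they leave every demand and price in the block unchanged.

In a calm block, the squares $(z_j-z_{j+1})^2$ sum to at most $g^2$ over the intervals of level $j$. Also $\sum_t(p_t-z_0(t))^2\le sg^2$. The squared shifts therefore sum to at most $C\gamma^2(1+\omega^2sg^2)$. By (C.1), this is at most $1/25$ for small $\gamma$.

On every path, stop shifting if the sum of squares would exceed $1/25$. This does not affect calm paths. The resulting map is triangular and invertible, and each shifted coordinate is conditionally normal with unit variance. By the chain rule, the shifted law has Kullback–Leibler divergence at most $1/50$ from the original law. By Pinsker's inequality, their total variation distance is at most $1/10$.

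*The loss.* Let $S=\sum_t(\alpha_t+2\beta_tp_t)^2$, summed over the block. On a calm path, the shift changes each $\alpha_t+2\beta_tp_t$ by
$$\gamma\omega\big(2p_t-z_0(t)\big)\ge\gamma\omega(\ell-g)\ge\gamma\omega\ell/2 .$$
So either $S$ or its shifted value is at least $S_0=n\gamma^2\omega^2\ell^2/16$. Hence
$$\mathbb P(\text{calm})\le2\,\mathbb P(S\ge S_0)+\tfrac1{10}.$$
On average over blocks, $\mathbb P(\{S\ge S_0\}\cap F)\ge3/10$. By (2.1), the expected loss on $F$ is at least $cmS_0\ge cT\omega^2$. The sequence $\boldsymbol\theta$ is independent of the shocks and the seed, so some fixed member of $\mathcal V(T,B)$ has at least this regret.

**Upper bound.** In block $i$, charge a base price $b_i$, starting from $b_1=\varphi(\theta^0)$. Cut the block into windows of length $2s$ and choose one uniformly at random. Charge $b_i+g$ in the second half of that window. Fit a line to the two halves, project it onto $\Theta$, and apply $\varphi$ to obtain $b_{i+1}$.

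Let $V_i$ be the quadratic variation of $\boldsymbol\theta$ over blocks $i$ and $i+1$, so that $\sum_iV_i\le2B$. The expected squared diameter of $\boldsymbol\theta$ on the chosen window is at most $2sV_i/n$. For $t$ in block $i+1$, (C.1) then gives
$$\mathbb E\big(b_{i+1}-\varphi(\theta_t)\big)^2\le C\Big(\frac1{sg^2}+\frac{sV_i}{ng^2}+V_i\Big)\le C(\omega^2+V_i).$$
The regret is therefore at most $C(n+T\omega^2+nB+msg^2)\le CT\omega^2$.

The price path is the sum of three step paths: the optimal price at the start of each block, the error of $b_i$ relative to that price, and the pulses. Hence
$$\mathbb EW_2(p)\le C(1+B+m\omega^2+mg^2)\le C_0Q .$$
Given a budget $Q\ge C_0$, run this policy with $Q/C_0$ in place of $Q$. ∎
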